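# On Neuron Splitting and the Drton–Xiao Conjecture for Wald Tests of Quadratic Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wald statistic loses its $\chi^2_1$ limit where the gradient of the tested constraint vanishes. Drton and Xiao (2016) conjectured that, for every quadratic form and every covariance matrix, the limit is still stochastically at least $\tfrac14\chi^2_1$. We prove this conjecture. The bound also holds for inhomogeneous quadratics and arbitrary Gaussian means, and we determine all cases of equality. The proof treats a quadratic as a shallow network and splits each neuron into two copies. Reallocating weight between the copies absorbs the denominator of the statistic and leaves an explicit nonnegative remainder. We also show that the analogous bound fails in every degree $d\ge4$.

## 1 INTRODUCTION

The Wald test divides a squared estimate of a constraint by its delta-method variance and compares the result with a $\chi^2_1$ quantile. This calibration requires a nonzero gradient at the true parameter. Common hypotheses violate that requirement, including the absence of an indirect effect in mediation analysis (Sobel, 1982) and the vanishing of a tetrad in factor analysis.

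If the gradient vanishes and the Hessian does not, the statistic converges to

$$
W=\frac{f(X)^2}{\nabla f(X)^\top\Sigma\,\nabla f(X)},\tag{1}
$$

where $f$ is a quadratic form and $X\sim\mathcal N(0,\Sigma)$. In dimension $k$, Drton and Xiao (2016) showed that $W$ is stochastically at most $\tfrac14\chi_k^2$. They conjectured that it is stochastically at least $\tfrac14\chi^2_1$. The difficulty lies with indefinite forms, whose terms cancel in the numerator but accumulate in the denominator.

This leaves three questions. *Can cancellation push $W$ below $\tfrac14\chi^2_1$? What happens near a singular point, where $X$ is no longer centered? Which hypotheses make the test most conservative?*

We answer them with a construction that resembles one from overparametrized neural networks. Kobialka et al. (2026) study Bayesian network posteriors by dividing the squared norm of a neuron among redundant copies and treating the shares as random. We apply a similar random reallocation to the squares that make up a quadratic polynomial.

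**Our Contributions** We

- prove the Drton–Xiao conjecture in every dimension and for every signature;
- extend it to all quadratic polynomials and Gaussian means, and characterize equality;
- give an exact formula for the gap in a stronger, one-sided inequality;
- bound the rejection probability of Wald tests along arbitrary parameter sequences;
- show that the corresponding bound $\chi^2_1/d^2$ is false for forms of any degree $d\ge4$.

## 2 RELATED LITERATURE

**Singular Wald Tests** Early analyses of Wald statistics at singular points include Glonek (1993) and Gaffke et al. (1999). Dufour et al. (2013) treat several constraints at once. The closest work is Drton and Xiao (2016), who state the conjecture and verify it for semidefinite forms, for two variables, and when the nonzero eigenvalues of the standardized form have equal magnitude. We are not aware of an earlier proof of the general case.

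A second conjecture from that paper concerns monomials and was proved by Pillai and Meng (2016). It gives $W\sim\chi_1^2/d^2$ for products of $d$ linear forms. Among quadratic forms, this covers exactly our equality cases.

**Gaussian Anticoncentration** Kane (2011) determined the largest Gaussian surface area of a polynomial threshold function of given degree. Kane (2014) uses bounds on the probability that a polynomial is small relative to its derivative. These results concern small thresholds, whereas a stochastic ordering needs the exact bound at every threshold.

**Neuron Splitting** Replacing a hidden unit by several copies goes back at least to Fukumizu and Amari (2000). Kobialka et al. (2026) write the copies of a neuron $\omega$ as $\sqrt{\rho_m}\,\omega$, with $\rho$ in a simplex, and study the law of $\rho$ under a Gaussian prior. Our construction resembles theirs but uses none of their theorems. Our copies receive separate random weights, and our reallocation law is not Dirichlet. The remaining tools are classical transform identities, listed in Appendix A.

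## 3 FROM WALD STATISTICS TO SPLIT NEURONS

**Setup and Notation** From now on, $X\sim\mathcal N(\mu,\Sigma)$ with arbitrary $\mu$ and positive semidefinite $\Sigma$. Unless stated otherwise, $f$ is a real polynomial of degree at most two such that $f(X)$ is not almost surely constant. We define $W$ by (1).

Let $Z$ be a standard normal vector, and put

$$
q(z):=f(\mu+\Sigma^{1/2}z),\qquad G(z):=\tfrac14\|\nabla q(z)\|^2 .
$$

Inside probabilities and expectations, $q$ and $G$ are evaluated at $Z$. Since $G$ is a nonzero polynomial, $G>0$ almost surely, and $4W$ has the law of $q^2/G$.

We rotate coordinates, complete squares, and add an unused coordinate $z_0$ if necessary. This gives

$$
q(z)=c+2\sigma z_0+\sum_{i=1}^r\lambda_i(z_i+\delta_i)^2,\qquad
G(z)=\sigma^2+\sum_{i=1}^r\lambda_i^2(z_i+\delta_i)^2,\tag{2}
$$

with $\sigma\ge0$ and nonzero $\lambda_1\ge\dots\ge\lambda_r$. We call the $i$th summand a *neuron* with square activation and outgoing weight $\lambda_i$. Set $a_0:=1/(2\max_i|\lambda_i|)$, with $a_0=\infty$ if $r=0$. Throughout, $Y\sim\mathcal N(0,1)$ and $t>0$.

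### 3.1 Instructive Single-Neuron Example

Take $q(z)=\lambda z^2$, so that $G(z)=\lambda^2z^2$. Replace the neuron by two copies with incoming weights $\sqrt\rho\,Z$ and $\sqrt{1-\rho}\,Z'$, where $Z'$ is an independent copy of $Z$. For $\tau=4\rho(1-\rho)$ and $0<a<a_0$,

$$
\mathbb E\,e^{a\lambda(\rho Z^2+(1-\rho)Z'^2)}
=(1-2a\lambda+\tau a^2\lambda^2)^{-1/2}
=\mathbb E\,e^{aq-\tau a^2G/2}.
$$

Splitting therefore changes the moment generating function in the same way as a penalty on the squared gradient. The required $\rho$ does not depend on $\lambda$, so it works simultaneously for neurons of both signs. A real split exists for every $\tau\in[0,1]$, with $\tau=1$ giving the balanced split.

### 3.2 The Influence of the Threshold

We need the probability of $q-t\sqrt G>0$, which involves $\sqrt G$ rather than $G$. Let

$$
h_t(\tau):=\frac{t}{\sqrt{2\pi}}\,\tau^{-3/2}e^{-t^2/(2\tau)},\qquad \tau>0,
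$$

be the density of $t^2/Y^2$. Averaging $e^{-\tau a^2G/2}$ against $h_t$ gives $e^{-at\sqrt G}$. The threshold thus makes the reallocation random, and a real split exists with probability

$$
\int_0^1h_t(\tau)\,d\tau=\mathbb P(|Y|>t).\tag{3}
$$

This is exactly the conjectured lower bound on $\mathbb P(4W>t^2)$.

### 3.3 The Influence of Shrinkage

It remains to show that the range $\tau>1$ contributes nonnegatively *after* the transform is inverted. To this end we write $\tau a^2=\varepsilon^2a^2+2\beta a$. The linear term lowers each outgoing weight from $\lambda$ to $\lambda(1-\beta\lambda)$. The quadratic term can then be absorbed by a split whenever $|1-\beta\lambda|\ge\varepsilon$.

We choose $\varepsilon$ as a function of $\beta$ so that the neuron with the largest positive weight stays balanced. All other neurons can then be split too. The factor contributed by the balanced neuron cancels the extra Jacobian factor that this choice creates, and what remains is the transform of a nonnegative function.

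## 4 GENERAL QUADRATIC POLYNOMIALS

All proofs are given in Appendix B.

### 4.1 The Sharp Lower Bound

**Theorem 1.** *Let $q$ be a nonconstant real polynomial of degree at most two, and let $Z$ be standard normal. For every $t>0$,*

$$
\mathbb P\Big(|q(Z)|\le\tfrac t2\|\nabla q(Z)\|\Big)\le\mathbb P(|Y|\le t).
$$

*If $q$ is a product of two homogeneous real linear forms, equality holds for every $t>0$. Otherwise, the inequality is strict for every $t>0$.*

Since $4W$ has the law of $q^2/G$, we can restate this as follows. The Drton–Xiao conjecture is the case of homogeneous $f$ and $\mu=0$.

**Corollary 1.** *For all $f,\mu,\Sigma$ as in Section 3 and all $u>0$,*

$$
\mathbb P(W>u)\ge\mathbb P(\chi_1^2>4u).
$$

*For $\mu=0$ and $f(x)=x^\top Ax$ with $A$ symmetric, equality holds if and only if $\Sigma^{1/2}A\Sigma^{1/2}$ has at most one positive and at most one negative eigenvalue, counted with multiplicity.*

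### 4.2 Split Networks and the Exact Remainder

To handle the offsets $\delta_i$, we let the two copies of a neuron share a Poisson variable.

**Definition 1 (Split network).** A pair $(\varepsilon,\beta)\in[0,1]\times[0,\infty)$ is *admissible* if $|1-\beta\lambda_i|\ge\varepsilon$ for all $i$. Its reallocation coefficients $\rho_i\in[0,\tfrac12]$ are defined by

$$
4\rho_i(1-\rho_i)(1-\beta\lambda_i)^2=\varepsilon^2,
$$

with $\rho_i=0$ if $\varepsilon=0$. Independently for each $i$, draw $N_i\sim\mathrm{Poisson}(\delta_i^2/2)$ and then two conditionally independent variables $\xi_i,\xi_i'\sim\chi^2_{1+2N_i}$. With an independent standard normal $Z_0$, the *split network* is

$$
S_{\varepsilon,\beta}:=c-\beta\sigma^2+\sigma\sqrt{4-\varepsilon^2}\,Z_0
+\sum_{i=1}^r\lambda_i(1-\beta\lambda_i)\big(\rho_i\xi_i+(1-\rho_i)\xi_i'\big).
$$

**Lemma 1.** *For admissible $(\varepsilon,\beta)$ and $0<a<a_0$,*

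$$
\mathbb E\exp\Big(aq-\tfrac12(\varepsilon^2a^2+2\beta a)G\Big)=\mathbb E\,e^{aS_{\varepsilon,\beta}}<\infty .
$$

We use two families of admissible pairs. The first is $(\sqrt\tau,0)$ with $0<\tau\le1$. For the second, let $\Lambda:=\max(\lambda_1,0)$, with $\Lambda=0$ if $r=0$, and put

$$
\varepsilon_\beta:=\max(1-\beta\Lambda,0),\qquad\beta>0 .
$$

The pair $(\varepsilon_\beta,\beta)$ is admissible. This is clear if $\varepsilon_\beta=0$, and otherwise $1-\beta\lambda_i\ge1-\beta\Lambda=\varepsilon_\beta$.

**Definition 2 (Remainder variable).** Let $S^\circ_\beta$ be defined like $S_{\varepsilon_\beta,\beta}$, with one change: if $\Lambda\varepsilon_\beta>0$, then $\xi_1$ and $\xi_1'$ have $2N_1$ degrees of freedom each, where $\chi_0^2=0$. With an independent $V\sim\mathcal N(0,I_3)$ and $e_1=(1,0,0)$, set

$$
R_\beta:=S_\beta^\circ-\frac{\|te_1+\varepsilon_\beta V\|^2}{4\beta}.
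$$

The next theorem compares one tail of the statistic with the tail of a randomly split network. Write $\psi(s)=s^{-1/2}$ for $s>0$ and $\psi(s)=0$ otherwise.

**Theorem 2.** *Let $q$ be as in (2), let $t>0$, and define*

$$
\Delta_q(x):=\mathbb P\big(q-t\sqrt G>x\big)-\int_0^1h_t(\tau)\,\mathbb P\big(S_{\sqrt\tau,0}>x\big)\,d\tau .
$$

*Then, for every $x\in\mathbb R$,*

$$
\Delta_q(x)\ \ge\ \frac t{2\pi}\int_0^\infty\beta^{-3/2}\,\mathbb E\,\psi(R_\beta-x)\,d\beta\ \ge\ 0.\tag{4}
$$

*The first inequality is an equality for almost every $x$.*

Theorem 1 follows by adding these bounds for $q$ and $-q$ at $x=0$. The two split probabilities sum to one, which leaves (3).

### 4.3 The Role of the Degree

Together with the monomial law of Pillai and Meng (2016), Corollary 1 might suggest that $\chi_1^2/d^2$ is a lower bound for all forms of degree $d$. This already fails in two variables.

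**Proposition 1.** *For every $d\ge4$ and $t>0$, there are a homogeneous polynomial $f$ of degree $d$ in two variables and a positive definite $\Sigma$ such that, for $X\sim\mathcal N(0,\Sigma)$,*

$$
\mathbb P(d^2W\le t^2)>\mathbb P(|Y|\le t).
$$

## 5 CONSEQUENCES FOR WALD TESTS

### 5.1 Arbitrary Parameter Sequences

The limit at a fixed singular point does not describe parameters that approach it as the sample grows. Because Theorem 1 allows lower-order terms, it covers all such sequences, under the null hypothesis and under alternatives.

**Corollary 2.** *Let $\theta_n\in\mathbb R^k$ be any sequence. Suppose that $\sqrt n(\hat\theta_n-\theta_n)$ converges in law to $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and that $\hat\Sigma_n\to\Sigma$ in probability. For every nonconstant polynomial $f$ of degree at most two and every $u>0$,*

$$
\liminf_{n\to\infty}\ \mathbb P\Big(nf(\hat\theta_n)^2>u\,\nabla f(\hat\theta_n)^\top\hat\Sigma_n\nabla f(\hat\theta_n)\Big)\ \ge\ \mathbb P(\chi_1^2>4u).
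$$

### 5.2 Mediators and Tetrads

The total indirect effect through $M$ parallel mediators is $f(w)=\sum_{m=1}^Mw_{1,m}w_{2,m}$. This is also the slope of the $1$-$M$-$1$ linear network considered by Kobialka et al. (2026). The form has $M$ positive and $M$ negative eigenvalues, and a positive definite $\Sigma$ does not change these counts.

At $w=0$, Corollary 1 is therefore an equality for $M=1$ and strict for $M\ge2$. Whatever the positive definite covariance of the estimated coefficients, the test is most conservative with a single mediator. A tetrad $x_1x_4-x_2x_3$ has the same signature as the case $M=2$, so its bound is strict as well.

## 6 DISCUSSION

For centered quadratic forms, the Wald limit lies stochastically between $\tfrac14\chi_1^2$ and $\tfrac14\chi_k^2$, and both ends are attained. The lower bound persists under arbitrary shifts. In the proof, the $\chi^2_1$ tail appears as the probability that a random gradient penalty can be realized by splitting each neuron in two.

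**Practical Considerations** At the nominal 5% level, the asymptotic rejection probability for a quadratic hypothesis is never below $\mathbb P(|Y|>3.92)\approx8.9\times10^{-5}$. This value is attained by Sobel's test when both path coefficients vanish. No other quadratic hypothesis or parameter sequence is more conservative.

**Limitations** We treat a single constraint. A lower bound on $W$ limits conservativeness but does not control the size of the test. Our results also leave open whether $\chi_1^2/9$ is a lower bound for cubic forms.

### References

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli*, 22(1):38–59.

Dufour, J.-M., Renault, E., and Zinde-Walsh, V. (2013). Wald tests when restrictions are locally singular. arXiv preprint.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley.

Fukumizu, K. and Amari, S. (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13(3):317–327.

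Gaffke, N., Steyer, R., and von Davier, A. A. (1999). On the asymptotic null-distribution of the Wald statistic at singular parameter points. *Statistics & Decisions*, 17:339–358.

Glonek, G. F. V. (1993). On the behaviour of Wald statistics for the disjunction of two regular hypotheses. *Journal of the Royal Statistical Society, Series B*, 55(3):749–755.

Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 20(2):389–412.

Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23(2):151–175.

Kobialka, J., Sommer, E., Kolb, C., Kwon, J., Dold, D., and Rügamer, D. (2026). On the interplay of priors and overparametrization in Bayesian neural network posteriors. *AISTATS*. arXiv:2603.22030.

Pillai, N. S. and Meng, X.-L. (2016). An unexpected encounter with Cauchy and Lévy. *Annals of Statistics*, 44(5):2089–2097.

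Sobel, M. E. (1982). Asymptotic confidence intervals for indirect effects in structural equation models. *Sociological Methodology*, 13:290–312.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

---

# Supplementary Materials

## A STANDARD FACTS

**(F1) Gaussian integral.** For real $m,v,b$ with $1+2bv^2>0$, completing the square gives

$$
\mathbb E\,e^{-b(m+vY)^2}=(1+2bv^2)^{-1/2}\exp\Big(-\frac{bm^2}{1+2bv^2}\Big).
$$

**(F2) Lévy transform** (Feller, 1971, Chapter XIII). For $s\ge0$,

$$
\int_0^\infty e^{-s\tau/2}h_t(\tau)\,d\tau=e^{-t\sqrt s}.
$$

**(F3) Tail transforms.** For a real random variable $U$ and $a>0$, Tonelli's theorem gives

$$
\int_{\mathbb R}e^{ax}\,\mathbb P(U>x)\,dx=\frac{\mathbb E\,e^{aU}}a,\qquad
\int_{\mathbb R}e^{ax}\,\mathbb E\,\psi(U-x)\,dx=\sqrt{\frac\pi a}\;\mathbb E\,e^{aU}.
$$

**(F4) Uniqueness** (Widder, 1941, Chapter VI). Let $g_1,g_2\ge0$ be measurable. If $\int_{\mathbb R} e^{ax}g_1(x)\,dx=\int_{\mathbb R} e^{ax}g_2(x)\,dx<\infty$ for all $a$ in a nonempty open interval, then $g_1=g_2$ almost everywhere.

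## B PROOFS AND DERIVATIONS

### B.1 Proof of Lemma 1

For $0<a<a_0$ and $s\ge0$, define

$$
L(a,s):=\mathbb E\,e^{aq-sG/2},\qquad D_i:=1-2a\lambda_i+s\lambda_i^2>0.
$$

By (2), independence of the coordinates, and (F1) with $b=(D_i-1)/2$,

$$
L(a,s)=\exp\Big(ac+\tfrac12\sigma^2(4a^2-s)\Big)\prod_{i=1}^rD_i^{-1/2}\exp\Big(\tfrac12\delta_i^2(D_i^{-1}-1)\Big).\tag{5}
$$

Now take $s=\varepsilon^2a^2+2\beta a$. The first factor in (5) is the moment generating function of $c-\beta\sigma^2+\sigma\sqrt{4-\varepsilon^2}\,Z_0$ at $a$.

Put $\tilde\lambda_i:=\lambda_i(1-\beta\lambda_i)$. The definition of $\rho_i$ gives

$$
D_i=1-2a\tilde\lambda_i+\varepsilon^2a^2\lambda_i^2
=\big(1-2a\rho_i\tilde\lambda_i\big)\big(1-2a(1-\rho_i)\tilde\lambda_i\big).\tag{6}
$$

Both factors are positive, because $\tilde\lambda_i=\lambda_i-\beta\lambda_i^2\le|\lambda_i|$ and $2a|\lambda_i|<1$. Hence

$$
\mathbb E\Big[e^{a\tilde\lambda_i(\rho_i\xi_i+(1-\rho_i)\xi_i')}\,\Big|\,N_i\Big]=D_i^{-1/2-N_i}.\tag{7}
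$$

Averaging over $N_i\sim\mathrm{Poisson}(\delta_i^2/2)$ yields the $i$th factor of the product in (5). Multiplying the factors proves the lemma. $\square$

### B.2 Proof of Theorem 2

Fix $0<a<a_0$. All integrands below are nonnegative, so Tonelli's theorem justifies each interchange.

*1) Removing the square root.* Applying (F2) with $s=a^2G$ gives

$$
\mathbb E\,e^{a(q-t\sqrt G)}=\int_0^\infty h_t(\tau)L(a,\tau a^2)\,d\tau .
$$

The left side is at most $L(a,0)<\infty$. For $\tau\le1$, we apply Lemma 1 to the pair $(\sqrt\tau,0)$ and obtain

$$
\frac{\mathbb E\,e^{a(q-t\sqrt G)}}a=\int_0^1h_t(\tau)\,\frac{\mathbb E\,e^{aS_{\sqrt\tau,0}}}a\,d\tau+J(a),\tag{8}
$$

where

$$
J(a):=\frac1a\int_1^\infty h_t(\tau)L(a,\tau a^2)\,d\tau .
$$

*2) Changing variables.* Put $\tau(\beta):=\varepsilon_\beta^2+2\beta/a$. This function is continuously differentiable, and since $a\Lambda<1/2$,

$$
\tau'(\beta)=\frac2a\,(1-a\Lambda\varepsilon_\beta)>0 .
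$$

It maps $(0,\infty)$ bijectively onto $(1,\infty)$. Also $\tau(\beta)a^2=\varepsilon_\beta^2a^2+2\beta a$, so Lemma 1 gives

$$
J(a)=\int_0^\infty\frac2{a^2}\,h_t(\tau(\beta))\,(1-a\Lambda\varepsilon_\beta)\,\mathbb E\,e^{aS_{\varepsilon_\beta,\beta}}\,d\beta .\tag{9}
$$

*3) Using the balanced neuron.* We claim that

$$
(1-a\Lambda\varepsilon_\beta)\,\mathbb E\,e^{aS_{\varepsilon_\beta,\beta}}=\mathbb E\,e^{aS_\beta^\circ}.\tag{10}
$$

If $\Lambda\varepsilon_\beta=0$, this holds by definition. Otherwise $\lambda_1=\Lambda$ and $1-\beta\lambda_1=\varepsilon_\beta$, so that $\tilde\lambda_1=\Lambda\varepsilon_\beta$ and $\rho_1=\tfrac12$. Equation (6) then reads $D_1=(1-a\Lambda\varepsilon_\beta)^2$.

Removing one degree of freedom from each of $\xi_1$ and $\xi_1'$ changes the right side of (7) to $D_1^{-N_1}$. This multiplies the moment generating function by $D_1^{1/2}=1-a\Lambda\varepsilon_\beta$, which proves (10).

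*4) Identifying the kernel.* Let $Q_\beta:=\|te_1+\varepsilon_\beta V\|^2/(4\beta)$. Applying (F1) with $b=a/(4\beta)$ to each of the three coordinates gives

$$
\mathbb E\,e^{-aQ_\beta}=\Big(\frac{2\beta}{\varepsilon_\beta^2a+2\beta}\Big)^{3/2}\exp\Big(-\frac{t^2a}{2(\varepsilon_\beta^2a+2\beta)}\Big).
$$

Since $\tau(\beta)=(\varepsilon_\beta^2a+2\beta)/a$, the definition of $h_t$ yields

$$
\begin{aligned}
\frac2{a^2}\,h_t(\tau(\beta))
&=t\sqrt{\frac2{\pi a}}\;(\varepsilon_\beta^2a+2\beta)^{-3/2}\exp\Big(-\frac{t^2a}{2(\varepsilon_\beta^2a+2\beta)}\Big)\\
&=\frac t{2\pi}\,\beta^{-3/2}\sqrt{\frac\pi a}\;\mathbb E\,e^{-aQ_\beta}.
\end{aligned}
$$

Insert this and (10) into (9). As $R_\beta=S^\circ_\beta-Q_\beta$ with independent terms,

$$
J(a)=\frac t{2\pi}\int_0^\infty\beta^{-3/2}\sqrt{\frac\pi a}\;\mathbb E\,e^{aR_\beta}\,d\beta .\tag{11}
$$

Although the substitution in step 2 depended on $a$, the law of $R_\beta$ does not.

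*5) Inverting the transform.* Let $H(x)$ be the middle expression in (4). By (F3) and (11), $J(a)=\int e^{ax}H(x)\,dx$. By (F3) and (8), the nonnegative functions

$$
\mathbb P(q-t\sqrt G>x)\qquad\text{and}\qquad\int_0^1h_t(\tau)\,\mathbb P(S_{\sqrt\tau,0}>x)\,d\tau+H(x)
$$

have the same finite transform for all $a\in(0,a_0)$. Fact (F4) gives $\Delta_q=H$ almost everywhere.

The function $\Delta_q$ is right-continuous by dominated convergence. Given any $x$, choose $x_j\downarrow x$ with $\Delta_q(x_j)=H(x_j)$. Then $\psi(R_\beta-x_j)\to\psi(R_\beta-x)$ pointwise, because $\psi$ is left-continuous. Fatou's lemma gives $\Delta_q(x)=\lim_jH(x_j)\ge H(x)$. $\square$

### B.3 Proof of Theorem 1 and Corollary 1

*1) The inequality.* The polynomial $-q$ has the same $G$ as $q$. Its normal form arises by negating $c$, $z_0$ and all $\lambda_i$, and reordering the neurons. For $\beta=0$, the coefficients $\rho_i$ depend only on $\varepsilon$. The split network of $-q$ at $(\sqrt\tau,0)$ therefore has the law of $-S_{\sqrt\tau,0}$.

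Since $q$ is nonconstant, $\sigma>0$ or $r\ge1$. Given the $N_i$, the variable $S_{\sqrt\tau,0}$ is then a constant plus a nontrivial linear combination of independent continuous variables, so it has no atoms. Consequently,

$$
\mathbb P(S_{\sqrt\tau,0}>0)+\mathbb P(-S_{\sqrt\tau,0}>0)=1 .
$$

Adding the definitions of $\Delta_q(0)$ and $\Delta_{-q}(0)$ and using (3), we get

$$
\mathbb P\big(|q|>t\sqrt G\big)=\mathbb P(|Y|>t)+\Delta_q(0)+\Delta_{-q}(0).\tag{12}
$$

Both remainders are nonnegative by Theorem 2. This proves the inequality.

*2) Equality.* We show that, for any fixed $t>0$, we have $\Delta_q(0)=0$ if and only if

$$
\sigma=0,\quad c\le0,\quad\text{at most one }\lambda_i\text{ is positive},\quad\text{and }\delta_1=0\text{ if }\lambda_1>0.\tag{13}
$$

Suppose (13) holds. Neurons with $\lambda_i<0$ contribute nonpositively to $S_\beta^\circ$. If $\lambda_1>0$, the first neuron vanishes when $\varepsilon_\beta>0$, because $N_1=0$. When $\varepsilon_\beta=0$, its coefficient is $\Lambda(1-\beta\Lambda)\le0$. Hence $R_\beta\le0$ almost surely for every $\beta$. Theorem 2 gives $\Delta_q(x)=0$ for almost every $x>0$, and right-continuity gives $\Delta_q(0)=0$.

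Conversely, suppose $\Delta_q(0)=0$. By (4), $R_\beta\le0$ almost surely for almost every $\beta$. Fix such a $\beta$ with $\varepsilon_\beta>0$. Every positive $\lambda_i$ then has $\tilde\lambda_i>0$, so $R_\beta$ would be unbounded above in each of these cases:

- $\sigma>0$;
- $r\ge2$ and $\lambda_2>0$;
- $\lambda_1>0$ and $\delta_1\ne0$, since then $\mathbb P(N_1\ge1)>0$.

None of them can occur. Thus $R_\beta$ equals $c$ plus finitely many independent nonpositive terms. Each term is arbitrarily close to zero with positive probability; for $-Q_\beta$, this uses $\varepsilon_\beta>0$. It follows that $c\le0$, which establishes (13).

By (12), equality in Theorem 1 holds exactly when both $q$ and $-q$ satisfy (13). This means that $q$ is a homogeneous quadratic form with at most one positive and at most one negative eigenvalue. These forms are precisely the differences of two squares of linear forms, that is, the products of two real linear forms. The condition does not involve $t$.

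Corollary 1 follows by taking $q(z)=f(\mu+\Sigma^{1/2}z)$ and $t=2\sqrt u$. $\square$

### B.4 Proof of Proposition 1

Let $v:=7(d-1)/(4d)$ and $p_0(s):=s^{d-2}(s^2-2s+v)$. Then

$$
p_0'(s)=s^{d-3}\big(ds^2-2(d-1)s+(d-2)v\big).
$$

The quadratic factor has discriminant $(d-1)(10-3d)<0$. Hence $p_0/p_0'$ extends continuously to all of $\mathbb R$.

Put $p(s):=p_0(s+2/d)$. Its complex roots sum to zero, and their squares sum to $4-2v-4/d=(d-1)/(2d)$. Expanding at infinity gives

$$
g(s):=s-d\,\frac{p(s)}{p'(s)}=\frac\kappa s+O(s^{-2}),\qquad\kappa:=\frac{d-1}{2d^2}>0.
$$

There is therefore a constant $B\ge1$ such that $|g|\le B$ on $\mathbb R$ and $s\,g(s)\ge\kappa/2$ for $|s|\ge B$.

Take $f(x,y):=y^dp(x/y)$ and $\Sigma:=\operatorname{diag}(1,\eta^2)$. Dropping the $y$-derivative from the denominator of (1) shows that, almost surely,

$$
d\sqrt W\le\big|X_1-X_2\,g(X_1/X_2)\big| .
$$

We claim that, for $0<|y|\le t/(2B)$,

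$$
|x|\le t+\frac{\kappa y^2}{4t}\quad\Longrightarrow\quad|x-y\,g(x/y)|\le t .
$$

We have $|y\,g(x/y)|\le t/2$, which settles the case $|x|\le t/2$. In the remaining case, $t/2<|x|\le2t$ and $|x/y|\ge B$, so $xy\,g(x/y)\ge\kappa y^2/2$. Thus $y\,g(x/y)$ has the sign of $x$, and its modulus lies between $\kappa y^2/(4t)$ and $|x|$. The claim follows.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Conditioning on $X_2$ gives

$$
\mathbb P(d^2W\le t^2)\ \ge\ \mathbb E\Big[2\Phi\Big(t+\frac{\kappa X_2^2}{4t}\Big)-1\Big]-\mathbb P\Big(|X_2|>\frac t{2B}\Big).
$$

As $\eta\downarrow0$, the right side equals $\mathbb P(|Y|\le t)+\kappa\varphi(t)\eta^2/(2t)+O(\eta^4)$. This exceeds $\mathbb P(|Y|\le t)$ for small $\eta>0$. $\square$

### B.5 Proof of Corollary 2

Let $X_n:=\sqrt n(\hat\theta_n-\theta_n)$. Let $p_n$ be the polynomial $x\mapsto f(\theta_n+x/\sqrt n)$, divided by the Euclidean norm of its coefficient vector. The rejection event is $\{U_n>0\}$, where

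$$
U_n:=p_n(X_n)^2-u\,\nabla p_n(X_n)^\top\hat\Sigma_n\nabla p_n(X_n).
$$

Choose a subsequence that realizes the lower limit and along which $p_n$ converges to a polynomial $p\ne0$ of degree at most two. By Slutsky's theorem and continuous mapping, $U_n$ converges in law along this subsequence to

$$
U:=p(X)^2-u\,\nabla p(X)^\top\Sigma\,\nabla p(X),\qquad X\sim\mathcal N(0,\Sigma).
$$

The portmanteau theorem gives $\liminf_n\mathbb P(U_n>0)\ge\mathbb P(U>0)$. If $p$ is constant, this probability is one. Otherwise $p(X)$ is not almost surely constant, because $\Sigma$ is positive definite. Corollary 1 then gives $\mathbb P(U>0)\ge\mathbb P(\chi_1^2>4u)$. $\square$
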